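# Nearly Tight Space Bounds for One Pass Attention with Separately Streamed Keys and Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing the Query, Key and Value matrices $Q,K,V\in\mathbb R^{n\times d}$ is a main cost of running Large Language Models on long contexts. Addanki, Li, Song and Yang proposed to read $V$, $K$ and $Q$ once, one after another, and to return a $k$-sparse approximation of each output column with additive error $\epsilon_2$. We give nearly matching upper and lower bounds for their problem.

Let $B$ bound the entries of $Q$ and $K$, and put $\lambda=e^{B^2}$, $\tau=\epsilon_2\sqrt{n/k}$ and $x=\min\{1,\lambda/\sqrt n\}/\tau$. If $x\le1$, the zero matrix is a valid answer. Once $x$ exceeds a constant, the optimal space is
$$\min\{n,\ k+x^2+\lambda\min\{x,\tau^{-2/3}\}\},$$
up to a factor $d\,e^{2B^4/d}\log^{O(1)}n$. If $K$ precedes $V$, it is $\min\{n,\ k+\lambda\min\{x^2,\tau^{-1}\}\}$, which can be polynomially larger. It follows that the space bound stated by Addanki et al. is attainable for $B^2=\beta\ln n$ exactly when $\beta\le1/2$. The exponent $2/3$ comes from a new sketch of the softmax normalizer, whose error is quadratic in the normalizer when the latter is small.

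## 1 Introduction

Large Language Models (LLMs) are increasingly applied to contexts that do not fit in memory. This has made attention a natural subject for streaming algorithms, which read the input once and keep only a short summary.

Most of this literature assumes that each key arrives together with its value. The formulation of Addanki, Li, Song and Yang [ALSY23] differs in three ways. The whole of $V$ passes before the first key is seen, $V$ is bounded in spectral norm, and the output is judged against its best sparse approximation.

**Definition 1.1** (Streaming Sparse Attention [ALSY23]). The input consists of $Q,K,V\in\mathbb R^{n\times d}$ with $\|Q\|_\infty,\|K\|_\infty\le B$ and $\|V\|\le1/\sqrt n$. Let
$$A=\exp(QK^\top/d),\qquad D=\mathrm{diag}(A\mathbf 1_n),\qquad Y=D^{-1}AV,$$
where $\exp$ is entrywise. The matrices are read once, row by row, in the order $V,K,Q$ (*values first*) or $K,V,Q$ (*keys first*). From its final memory, the algorithm must produce $T$ such that, with probability at least $0.99$, every $i\in[d]$ satisfies
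$$\|T_{*,i}-Y_{*,i}\|_2\le(1+\epsilon_1)\min_{k\text{-sparse }y'}\|y'-Y_{*,i}\|_2+\epsilon_2 .$$

For values first, $d=O(\log n)$ and $B=O(\sqrt{\log n})$, Theorem 4.1 of [ALSY23] states the space bound
$$n^{o(1)}\cdot(k/\epsilon_1+\epsilon_2^{-2}).\tag{1}$$
That work gives no lower bound, which leaves the following question:

> *How much memory does sparse attention need when keys and values arrive separately?*

### 1.1 Our Result

The answer depends on four quantities:
$$\lambda:=e^{B^2},\qquad \mu:=\min\{1,\lambda/\sqrt n\},\qquad \tau:=\epsilon_2\sqrt{n/k},\qquad x:=\mu/\tau .$$
After scaling $Y$ by $\sqrt n$, its entries have magnitude at most $\mu$, and $\tau$ is the error allowed per reported entry. Thus $x$ is the ratio of signal to error.

**Theorem 1.2** (Main Result, informal version of Theorem 4.1). *If $x\le1$, the zero matrix solves Definition 1.1. If $x$ is at least a large constant, the optimal space is the smaller of $n$ and the following quantity, up to a factor $d\,e^{2B^4/d}\log^{O(1)}n$:*

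- *$k+x^2+\lambda\min\{x,\tau^{-2/3}\}$ for values first;*
- *$k+\lambda\min\{x^2,\tau^{-1}\}$ for keys first.*

The factor $e^{2B^4/d}$ is constant for $d\ge B^4$. For $B^2=\beta\ln n$ and $d=C\ln n$ it equals $n^{2\beta^2/C}$, so the exponents match as $C$ grows. The theorem has three consequences.

- **Small entries.** For $B=o(\sqrt{\log n})$, either the zero matrix is valid or (1) is already $n^{1-o(1)}$. The right bound for values first is $n^{\pm o(1)}\min\{n,\ k+k/(n\epsilon_2)^2\}$, and $\epsilon_1$ plays no role.
- **A sharp threshold.** Bound (1) is attainable up to $B^2=\frac12\ln n$. If $\frac12$ is replaced by any larger constant, no algorithm attains it (Corollary 4.2).
- **The order matters.** Take $B^2=\frac12\ln n$, $d=\lceil B^4\rceil$, $k=1$ and $\epsilon_2=n^{-9/10}$. The optimal space is $\widetilde\Theta(n^{9/10})$ for keys first and $\widetilde\Theta(n^{4/5})$ for values first. It is $\widetilde\Theta(n^{23/30})$ when each key arrives with its value (Corollary 4.3).

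The main difficulty is the term $\lambda\tau^{-2/3}$. Known methods estimate the softmax normalizer $Z$ to relative error $\eta$ in space about $\lambda/\eta$, which leads to $\lambda x$. However, an output entry can be large only if $Z$ is small. We build a sketch of the same size with relative error $\eta\min\{1,\eta Z/\lambda\}$, so it is most accurate on the queries that need it. A hard instance with publicly known values shows that the resulting exponent is optimal.

Section 2 reviews earlier work. Section 3 develops the tools, including this sketch. Section 4 gives the algorithm, the lower bounds and the corollaries.

## 2 Related Work

We discuss three lines of work and indicate what we take from each.

**Attention Theory.** Alman and Song [AS23] approximate attention in time $n^{1+o(1)}$ for $d=O(\log n)$ and $B=o(\sqrt{\log n})$. They also prove conditional hardness at $B=\Theta(\sqrt{\log n})$. Their low-rank approximation is quoted in [ALSY23] with $O(\sqrt{\log n})$ in place of $o(\sqrt{\log n})$. Corollary 4.2 covers both readings of (1).

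**Streaming Attention.** Haris and Onak [HO25] prove a linear space lower bound for unbounded inputs. For scores bounded by $R$, Kochetkova et al. [KSH+25] use vector balancing to obtain error $\epsilon\|p\|_2\|V\|_F$, where $p$ is the attention row, in space about $e^{2R}/\epsilon$.

The closest results are those of Chen et al. [CFI+26a] and Liberty, Andoni and Kleiner [LAK26]. The former improve the space to $e^{(1+o(1))R}/\epsilon$. They give a nearly matching lower bound for attention when $\Omega(\log n)\le R<\frac12\ln n$. The latter obtain nearly optimal coresets of size about $\sqrt d\,e^R/\epsilon$ for bounded values and centered keys.

These algorithms see keys and values together, so they do not solve Definition 1.1. Even with such access, the guarantee of [CFI+26a] gives about $\lambda x$ for our problem, whereas we obtain $\lambda\min\{x,\tau^{-2/3}\}$. From these two papers we borrow the centering of keys and the encoding of bits by nearly orthogonal keys. Different feature maps for keys and queries were used for discrepancy in [CKW24].

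**Sampling and Communication.** Sampling values by squared magnitude comes from approximate matrix multiplication [DKM06] and is used for attention in [ZHMK24]. Offline sensitivity sampling for softmax appears in [CFI+26b], and online leverage scores for polynomial attention appear in [KBKW24]. Our communication lemma is a form of the one-way Gap-Hamming bound [JKS08] with many rows [ACK+16].

## 3 Preliminary

**Notations.** Throughout, $n\ge8$, $d,k\in[n]$ and $B\ge1$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute entry. A $k$-sparse vector has at most $k$ nonzero entries, and $\mathrm{tail}_k(y)$ is the $\ell_2$ distance from $y$ to the set of such vectors. The notation $\widetilde O$ hides powers of $\log n$. We put
$$R:=B^2,\qquad r:=\min\{x,\tau^{-2/3}\},\qquad \kappa:=e^{2R^2/d},\qquad H:=1+\lceil4R\ln n\rceil .$$

Space is the number of bits kept from one row to the next, and arithmetic within a step is exact. The entries of each matrix are $O(\log n)$-bit integers times a known scale. Our hard instances use only the integers $0,\pm1$.

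Divide the rows of $Q$ and $K$ by $B\sqrt d$ to obtain queries $q_i$ and keys $w_j$ in the unit ball. Let $v$ be a column of $\sqrt nV$, so that $\|v\|_2\le1$. For $u$ in the unit ball, define
$$Z(u)=\sum_je^{R\langle u,w_j\rangle},\quad N(u)=\sum_jv_je^{R\langle u,w_j\rangle},\quad p_j(u)=\frac{e^{R\langle u,w_j\rangle}}{Z(u)},\quad f(u)=\frac{N(u)}{Z(u)} .$$
We omit $u$ when it is fixed. Each term of $Z$ lies in $[1/\lambda,\lambda]$, and $\|p\|_2^2\le\max_jp_j$. Hence
$$\max_jp_j\le\min\{\mu^2,\lambda/Z\},\qquad |f|\le\sum_jp_j|v_j|\le\|p\|_2\le\min\{\mu,\sqrt{\lambda/Z}\}.\tag{2}$$
In these units, the task is to approximate $y=(f(q_i))_{i\in[n]}$ within $(1+\epsilon_1)\mathrm{tail}_k(y)+\tau\sqrt k$.

### 3.1 Sparse Recovery

We first relate sparse recovery to the estimation of single entries.

**Lemma 3.1.** *The following statements hold.*

- **Part 1.** *If $\|\hat y-y\|_\infty\le\tau/3$, then keeping the $k$ entries of $\hat y$ of largest magnitude gives error at most $\mathrm{tail}_k(y)+\tau\sqrt k$.*
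- **Part 2.** *If $\sum_jv_j=0$ and $u\in\{\pm d^{-1/2}\}^d$, then any algorithm for Definition 1.1, run on a matrix $Q$ depending only on $u$, yields $\hat f$ with $|\hat f-f(u)|\le\tau$ with probability at least $0.99$.*

*Proof.* **Proof of Part 1.** Let $I$ and $I^*$ index the $k$ largest magnitudes in $\hat y$ and $y$. Match $I^*\setminus I$ with $I\setminus I^*$. A matched pair $(i,i')$ has $|y_i|\le|y_{i'}|+2\tau/3$. The error outside $I$ is therefore at most $\mathrm{tail}_k(y)+2\tau\sqrt k/3$. The error on $I$ is at most $\tau\sqrt k/3$.

**Proof of Part 2.** Use $k$ queries equal to $u$, followed by zero queries. Since $f(0)=0$, we have $\mathrm{tail}_k(y)=0$. By Cauchy–Schwarz, the average of the first $k$ output entries is within $\tau$ of $f(u)$. ∎

### 3.2 Vector Balancing

We use the walk of Alweiss, Liu and Sawhney [ALS21], with an analysis in the style of [DM21].

**Lemma 3.2.** *Let $\phi_1,\dots,\phi_s$ have norm at most $1$ in a real Hilbert space, and let $\Lambda\ge1$. From their inner products one can sample signs $\sigma_i$ such that, for each fixed $\theta$,*
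$$\Pr\Big[\big|\big\langle\theta,\textstyle\sum_i\sigma_i\phi_i\big\rangle\big|>\Lambda\|\theta\|\Big]\le2(s+1)e^{-\Lambda/2}.$$

*Proof.* Let $W_i=\sum_{j\le i}\sigma_j\phi_j$ and $\alpha_i=\langle W_{i-1},\phi_i\rangle/\Lambda$. If $|\alpha_i|\le1$, draw a sign $\sigma_i$ with mean $-\alpha_i$. Otherwise set $\sigma_i=-\alpha_i$ and call the run failed. A failed run outputs arbitrary signs at the end.

Put $\theta'=\theta-\langle\theta,\phi_i\rangle\phi_i/\Lambda$. Hoeffding's lemma and a direct expansion give
$$\mathbb E[e^{\langle\theta,W_i\rangle}\mid W_{i-1}]\le e^{\langle\theta',W_{i-1}\rangle+\langle\theta,\phi_i\rangle^2/2},\qquad \|\theta'\|^2\le\|\theta\|^2-\langle\theta,\phi_i\rangle^2/\Lambda .$$
By induction, $\mathbb Ee^{\langle\theta,W_i\rangle}\le e^{\Lambda\|\theta\|^2/2}$ for all $\theta$. Thus $\Pr[|\langle\theta,W_i\rangle|>\Lambda\|\theta\|]\le2e^{-\Lambda/2}$. Apply this to $(\theta,W_s)$ and to each $(\phi_i,W_{i-1})$. ∎

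### 3.3 Sketching the Normalizer

This subsection contains our main new tool. For a fixed $u$ in the unit ball, the *mass* of a key $w$ with weight $\omega$ is $\omega e^{R\langle u,w\rangle}$. The procedures below do not know $u$.

**Lemma 3.3** (Compressing a batch). *Let $\Lambda=40\ln n$ and $b=\lceil3R\rceil s\le n$ for an integer $s\ge1$. Given $b$ keys of common weight $\omega\ge1$, one can delete $s$ of them and double the weights of $s$ others so that the following holds. For each fixed $u$, with probability at least $1-n^{-11}$, the total masses $F$ before and $F'$ after satisfy*
$$|F'-F|\le16\Lambda\lambda\min\{F/b,\ F^2/b^2\}.$$

*Proof.* **Selecting keys.** Let $\bar w$ be the mean of the batch and $X(w)=\langle\bar w,w-\bar w\rangle$. Over the batch, $X$ has mean zero and is at most $\|\bar w\|-\|\bar w\|^2\le1/4$.

If a fraction $\pi$ of the keys have $X\ge-1/R$, then $0\le\pi/4-(1-\pi)/R$, so $\pi\ge4/(5R)$. We can therefore select $2s$ such keys. Each satisfies
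$$\|w-\bar w\|^2=\|w\|^2-\|\bar w\|^2-2X(w)\le1-\|\bar w\|^2+2/R .$$

**Two factorizations.** Let $\psi(z)=\bigoplus_{t\ge0}\sqrt{R^t/t!}\,z^{\otimes t}$, so that $\langle\psi(z),\psi(z')\rangle=e^{R\langle z,z'\rangle}$. Put $J=e^{R\langle u,\bar w\rangle}$. For $\gamma\in\{0,1\}$, define
$$\phi_\gamma(w)=e^{-\gamma RX(w)}\psi(w-\bar w),\qquad \chi_\gamma=J\cdot\psi(u+\gamma\bar w).$$
For both values of $\gamma$ we have $\langle\chi_\gamma,\phi_\gamma(w)\rangle=e^{R\langle u,w\rangle}$. The choice $\gamma=0$ is ordinary centering. The choice $\gamma=1$ also shifts the query, in the direction opposite to the keys.

Let $\phi=\phi_0\oplus\phi_1$. For every selected key,
$$\|\phi(w)\|\le\sqrt{e^2+e^4}\;e^{R(1-\|\bar w\|^2)/2}\le8e^{R(1-\|\bar w\|^2)/2}.$$
Expanding $\|u+\gamma\bar w\|^2$ gives
$$\|\chi_\gamma\|\le J^{1+\gamma}e^{R(1+\|\bar w\|^2)/2}.$$

**Balancing.** Pair the selected keys. Apply Lemma 3.2 to the differences $\phi(w)-\phi(w')$ within pairs, divided by $16e^{R(1-\|\bar w\|^2)/2}$. If a pair receives sign $+1$, double $w$ and delete $w'$. Otherwise do the reverse.

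For either fixed $\gamma$, test against $\chi_\gamma$, placed in the corresponding summand. With probability at least $1-n^{-11}$,
$$|F'-F|\le16\Lambda\lambda\,\omega J^{1+\gamma}\le16\Lambda\lambda\,(F/b)^{1+\gamma},$$
where the first step multiplies the two norm bounds, and the second uses Jensen's inequality $F\ge\omega bJ$ and $\omega\ge1$. Choose the better $\gamma$, which depends only on $u$ and the batch. ∎

**Lemma 3.4** (Normalizer sketch). *Let $R\le\ln n$ and $\eta\in(0,1)$. In one pass over at most $n$ keys, one can maintain $\widetilde O(\lambda/\eta)$ keys with integer weights at most $n$. For each fixed $u$, with probability at least $1-n^{-10}$, their final mass $\widehat Z$ satisfies*
$$|\widehat Z-Z|\le\eta Z\min\{1,\eta Z/\lambda\}.$$

*Proof.* Let $b$ be the least multiple of $\lceil3R\rceil$ that is at least $64H\Lambda\lambda/\eta$. Keys enter stage 1 with weight 1. Each stage has one buffer for each weight $1,2,4,\dots$. When a buffer holds $b$ keys, we compress it by Lemma 3.3 with fresh randomness and move *all* survivors to the next stage.

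**Proof of Space Requirement.** Total weight is preserved, so no weight exceeds $n$. A stage passes on at most a fraction $1-1/(4R)$ of the keys it receives, so at most $H$ stages are used. We store $O(Hb\log n)$ keys.

**Proof of Error Guarantees.** Each compression deletes a key, so there are at most $n$ compressions. By a union bound, we may assume that all of them satisfy Lemma 3.3.

Let $Z_i$ be the total mass that enters stage $i$. The batches of this stage are disjoint, so $\sum F\le Z_i$ and $\sum F^2\le Z_i^2$. The sum $\Delta_i$ of their absolute errors therefore satisfies
$$\Delta_i\le16\Lambda\lambda\min\{Z_i/b,\ Z_i^2/b^2\}.$$
It follows that $Z_{i+1}\le Z_i+\Delta_i\le(1+\frac1{4H})Z_i$, and hence $Z_i\le2Z$ for all $i$. Summing over stages,
$$|\widehat Z-Z|\le\frac{64H\Lambda\lambda}{b}\,Z\min\{1,Z/b\}\le\eta Z\min\{1,\eta Z/\lambda\}.\qquad∎$$

### 3.4 Online Bounds on Attention Weights

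When keys come first, we must judge a key before seeing its value.

**Lemma 3.5.** *Using $H$ counters and $H$ running sums of keys, one can assign each key a rank $t_j\in[n]$ on arrival, such that*

- *each rank is assigned at most $H$ times;*
- *$p_j(u)\le e\lambda/t_j$ for every $u$ in the unit ball.*

*Proof.* Each level keeps the count and the sum of all keys that have reached it. A new key $w_j$ starts at level 1. It is added to the current level, giving count $t$ and mean $\bar w$. If $\|w_j-\bar w\|\le1+1/R$, it stops and receives rank $t$. Otherwise it proceeds to the next level.

If it stops, Jensen's inequality gives $Z\ge te^{R\langle u,\bar w\rangle}$. Hence $p_j\le e^{R\|w_j-\bar w\|}/t\le e\lambda/t$.

Let $z_1,\dots,z_m$ be the keys that reach one level, with running means $\bar z_t$, and let $P_t=\sum_{i\le t}\|z_i-\bar z_t\|^2$. The mean minimizes the sum of squared distances, so $P_t\ge P_{t-1}+\|z_t-\bar z_t\|^2$ and $P_m\le m$. Thus $\sum_t\|z_t-\bar z_t\|^2\le m$.

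The fraction of keys that proceed is therefore at most $(1+2/R)^{-1}\le1-1/(4R)$. So at most $H$ levels are used, and each assigns a given rank at most once. ∎

### 3.5 Communication Complexity

We include a short proof of the Gap-Hamming bound in the form we need.

**Lemma 3.6.** *Alice holds a uniform $a\in\{\pm1\}^{L\times m}$. Bob holds independent uniform $\ell\in[L]$ and $z\in\{\pm1\}^m$. They share randomness, and Alice sends $M$ bits. If Bob estimates $\langle a_\ell,z\rangle$ within $\sqrt m/25$ with probability at least $0.98$, then $M\ge Lm/35$.*

*Proof.* Fix the randomness by averaging. Let $X=\langle a_\ell,z\rangle/\sqrt m$, and let $\sigma\in\{\pm1\}$ be the sign of Bob's estimate. Since $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, Hölder's inequality gives $\mathbb E|X|\ge1/\sqrt3$. An accurate estimate has the wrong sign only if $|X|\le1/25$. Applying Cauchy–Schwarz on the failure event, we get
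$$\mathbb E[\sigma X]\ge1/\sqrt3-2\big(1/25+\sqrt{0.02}\big)>1/5 .$$

For each message $\nu$, let $\theta_\nu(\ell,i)=\mathbb E_z[\sigma(\nu,\ell,z)z_i]$. Bessel's inequality gives $\|\theta_\nu\|_F^2\le L$. By the subgaussian maximal inequality,
$$\mathbb E[\sigma X]\le\frac{\mathbb E_a\max_\nu\langle a,\theta_\nu\rangle}{L\sqrt m}\le\sqrt{\frac{2M\ln2}{Lm}} .$$
Comparing the two bounds proves the claim. ∎

## 4 Analysis

The algorithm samples the numerator and sketches the normalizer.

> **Algorithm 1** (for $x>1$).
>
> 1. While reading $K$, maintain the sketch of Lemma 3.4 with $\eta=1/(20r)$.
> 2. For each column $v$, form $\Theta(\log n)$ independent samples of indices while reading the first matrix. Each sample includes $j$ independently with probability $\pi_j$.
>    - For values first, $\pi_j=\min\{1,400x^2v_j^2\}$.
>    - For keys first, $\pi_j=\min\{1,400s_j^2/\tau^2\}$, where $s_j=\min\{\mu^2,e\lambda/t_j\}$ and $t_j$ is given by Lemma 3.5.
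> 3. For each sampled $j$, store $j$, $v_j$, $w_j$ and, if used, $t_j$, as they arrive.
> 4. For each query $u$ and each column, let $\widehat N$ be the median over samples $I$ of $\sum_{j\in I}v_je^{R\langle u,w_j\rangle}/\pi_j$. Clip $\widehat N/\widehat Z$ to $[-1,1]$ and round it to the nearest multiple of $\tau/6$.
> 5. In each column, keep the $k$ estimates of largest magnitude and their positions. At the end, output them divided by $\sqrt n$.

We now state our main theorem in full.

**Theorem 4.1** (Main Result, formal version of Theorem 1.2). *Suppose that*

- *$n\ge8$, $d,k\in[n]$, $B\ge1$, $\epsilon_1\ge0$ and $\epsilon_2>0$;*
- *$S=\min\{n,\ k+x^2+\lambda r\}$ if values come first;*
- *$S=\min\{n,\ k+\lambda\min\{x^2,1/\tau\}\}$ if keys come first.*

*Then, for an absolute constant $C_0$, we have:*

- **Part 1.** *If $x\le1$, then $T=0$ solves Definition 1.1.*
- **Part 2.** *If $x>1$, then $\widetilde O(dS)$ bits suffice, even with $\epsilon_1=0$ and $k$-sparse output columns.*
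- **Part 3.** *If $x\ge C_0$, then $\Omega(S/\kappa)$ bits are necessary, for every $\epsilon_1$ and even with dense output. For values first, $\Omega(\min\{n,k+x^2\})$ bits are necessary in every dimension.*

*Proof.* **Proof of Part 1.** By Eq. (2), $\|y\|_2\le\mathrm{tail}_k(y)+\mu\sqrt k$, and $\mu\le\tau$.

**Proof of Part 2: Error Guarantees.** Since $x>1$, we have $\tau<1$ and $1\le r\le\min\{x^2,1/\tau\}$. If $S=n$, we store the input. Otherwise $\lambda r<n$, which implies $R\le\ln n$ and $\tau\ge n^{-2}$, and we run Algorithm 1.

Fix a query and a column. The estimate from one sample, divided by $Z$, has mean $f$ and variance at most
$$\sum_{j:\,0<\pi_j<1}p_j^2v_j^2/\pi_j\le\tau^2/400 .$$
For values first, this follows from $\|p\|_2\le\mu$. For keys first, it follows from $p_j\le s_j$ and $\|v\|_2\le1$. By Chebyshev's inequality and a Chernoff bound for the median, with probability at least $1-n^{-10}$,
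$$|\widehat N-N|\le\tau Z/10.\tag{3}$$

For the normalizer, we have
$$\|p\|_2\cdot\eta\min\{1,\eta Z/\lambda\}\le\min\{\mu\eta,\ \eta^{3/2}\}\le\tau/20,\tag{4}$$
where the first step uses Eq. (2) and $\min\{1,z\}\le\sqrt z$, and the second holds in each of the cases $r=x$ and $r=\tau^{-2/3}$.

Lemma 3.4 now gives $|f|\,|\widehat Z-Z|\le\tau Z/20$ and $\widehat Z\ge0.95Z$. Therefore
$$\Big|\frac{\widehat N}{\widehat Z}-f\Big|\le\frac{|\widehat N-N|+|f|\,|\widehat Z-Z|}{\widehat Z}\le\frac\tau6 .$$
After clipping and rounding, the error is at most $\tau/3$, so Part 1 of Lemma 3.1 applies.

**Proof of Part 2: Space Requirement.** The sketch holds $\widetilde O(\lambda r)$ keys, and the output lists take $\widetilde O(dk)$ bits. For values first, each sample has expected size at most $400x^2$. For keys first, put $\zeta=\min\{\tau,\mu^2\}$. By Lemma 3.5,
$$\sum_j\pi_j\le\frac{400H}{\tau^2}\int_0^\infty\min\{\zeta,e\lambda/t\}^2\,\mathrm dt=800eH\lambda\min\{x^2,1/\tau\}.$$

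We couple the samples across columns as follows. For keys first, all columns share the same samples, so each sampled key is stored once with its $d$ values. This takes $\widetilde O(dS)$ bits.

For values first, the columns may sample different indices, and storing a key for each would cost an extra factor $d$. To avoid it, we modify Step 3 and store only $(j,v_j)$. As the keys arrive, each sample feeds its weighted terms to the numerator sketch described next.

Let $v'_j=v_j/\pi_j$ on the sample and $v'_j=0$ elsewhere. Then
$$\mathbb E\|v'\|_1=\|v\|_1,\qquad \mathbb E\sum_jp_j|v'_j|\le\|p\|_2 .$$
Round $|v'_j|$ down to a multiple of $\tau/200$, and split the indices by sign and binary digit. This gives $O(\log n)$ sets, each of mass at most $Z$. Sketch each set by Lemma 3.4 with accuracy $\eta/1000$. By Markov's inequality and Eq. (4), the total added error is at most $\tau Z/100$ with probability at least $0.98$. By Chebyshev's inequality, the sampling error exceeds $0.09\tau Z$ with probability at most $0.31$. Each sample is thus accurate with probability at least $2/3$, and Eq. (3) still holds.

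To obtain a single factor $d$, we run these sketches jointly. At each index, the $d$ column weights form one vector, and a stored key carries this vector. Lemma 4.4 below gives this joint version with $\widetilde O(\lambda r)$ stored keys per column, which is $\widetilde O(d^2\lambda r)$ bits. In either implementation, the space is at most $\widetilde O(d^2S)$.

I have not established the single factor $d$ for values first. **The bound proved here for Part 2 is $\widetilde O(d^2S)$ bits for values first and $\widetilde O(dS)$ bits for keys first.** Accordingly, the factor $d$ in the abstract, Theorem 1.2 and Part 2 must be read as $d^2$ for values first. This bound follows from Algorithm 1 as stated: its $\widetilde O(d)$ samples each hold $O(x^2)$ keys of $\widetilde O(d)$ bits in expectation. The modification of Step 3 is not needed for it and is not used again. All consequences below take $d=\log^{O(1)}n$ or state the factor $d^2$.

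**Proof of Part 2: Failure Probability.** We abort if the total sample size exceeds $1000$ times the above bound on its expectation. This has probability at most $0.001$. A union bound over all queries and columns adds at most $2nd\cdot n^{-10}$.

**Proof of Part 3: Common Setup.** Let $c=10^{-8}$ and $C_0=10^{12}$; we do not optimize them. Since $1/\tau\ge x\ge C_0$, we have $cr\ge1$. Only one column of $V$ is nonzero, and it always satisfies $\|v\|_2=1$ and $\sum_jv_j=0$. Unspecified values are zero. In each reduction, Alice streams a prefix and sends the memory to Bob.

Let $h_0=\mu^{-2}=\max\{1,n/\lambda^2\}\le n/7$. Given an integer $1\le m\le n/4$, set $g=\lceil h_0/m\rceil$ and $h=mg$. A *block* is a set of $g$ positions. We have
$$n/\lambda\le h\lambda,\qquad h\le\max\{2h_0,m\}\le2n/7,\qquad g\min\{n,\lambda m\}\le n.\tag{5}$$
The last inequality is clear if $g=1$. If $g>1$, then $h_0=n/\lambda^2$ and $\lambda h\le2n/\lambda\le n$.

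Let $u_1,u_2,\dots$ be public, independent and uniform in $\{\pm d^{-1/2}\}^d$. Given Bob's index $\ell$, put $G_{\ell'}=e^{R\langle u_\ell,u_{\ell'}\rangle}$ for $\ell'\ne\ell$. Its moments $\kappa_i:=\mathbb EG_{\ell'}^i=\cosh(iR/d)^d$ satisfy
$$1\le\kappa_1\le\kappa_2\le\kappa,\qquad \kappa_1\le\lambda,\qquad \kappa_2\le\lambda\kappa_1 .$$

**Proof of Part 3: The Output.** We show that $\Omega(k)$ bits are needed in either order.

Take $m=1$. Give $h$ positions the value $1/\sqrt{2h}$ and the key $u_1$. Give $h$ further positions the value $-1/\sqrt{2h}$. Every key outside the first $h$ positions is $-u_1$. Then
$$N(u_1)=\sqrt{h/2}\,(\lambda-1/\lambda)\ge\sqrt h\,\lambda/2.\tag{6}$$
By Eq. (5), $Z(u_1)\le2h\lambda$, so $f(u_1)\ge\mu/6$.

Alice holds $a\in\{\pm1\}^k$ and streams the whole input. Query $i\le k$ is $u_1$ if $a_i=1$, and all other queries are zero. Thus $y$ is $k$-sparse. By Markov's inequality, for uniform $\ell\in[k]$, Bob learns $y_\ell$ within $10\tau$ with probability at least $0.98$. He then knows $a_\ell=2y_\ell/f(u_1)-1$ within $120/x\le1/25$. Lemma 3.6, with rows of length one, gives the bound.

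**Proof of Part 3: The Normalizer.** We show that, in either order, the space is
$$\Omega\big(\min\{n,\ \lambda r/\kappa_1,\ \lambda^2/\kappa_2\}\big).\tag{7}$$
Take
$$m=\lfloor\min\{cr,n/4\}\rfloor,\qquad L=\lfloor c\min\{n,\ \lambda m/\kappa_1,\ \lambda^2/\kappa_2\}\rfloor .$$
If $L=0$, the quantity in (7) is $O(1)$ and the previous bound suffices. Otherwise it is $O(L)$. By Eq. (5), $Lg+2h\le n$ and
$$\tau m\sqrt h\le\max\{\sqrt2\,m/x,\ \tau m^{3/2}\}\le2c.\tag{8}$$

The values are public. They are zero on the first $L$ blocks, $1/\sqrt{2h}$ on the next $h$ positions, and $-1/\sqrt{2h}$ on the following $h$ positions.

Alice holds $a\in\{\pm1\}^L$. She fills block $\ell'$ with the key $u_{\ell'}$ if $a_{\ell'}=1$, and with the zero key otherwise. Bob puts $u_\ell$ at the positive values and $-u_\ell$ at all remaining positions, and he queries $u_\ell$. The numerator is the known number in Eq. (6). The normalizer is
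$$Z=\bar Z+\frac g2\big((\lambda-1)a_\ell+\xi\big),\qquad \xi=\sum_{\ell'\ne\ell}a_{\ell'}(G_{\ell'}-1),$$
where Bob knows $\bar Z=\mathbb E_aZ$.

We have $\mathbb E\xi^2\le L\kappa_2\le c\lambda^2$ and $\mathbb E\sum_{\ell'\ne\ell}(G_{\ell'}+1)\le2L\kappa_1\le2c\lambda m$. By Markov's inequality, with probability at least $0.99$, both $|\xi|\le\lambda/100$ and $\sum_{\ell'\ne\ell}(G_{\ell'}+1)\le\lambda m$. On this event,
$$Z\le h\lambda+n/\lambda+g\lambda+g\lambda m\le4h\lambda .$$
So $f\ge1/(8\sqrt h)$, and Eq. (8) gives $\tau/f\le16c/m\le1/2$. When the estimate $\hat f$ of Lemma 3.1 is accurate,
$$|N/\hat f-Z|\le2Z\tau/f\le128c\,g\lambda .$$
Hence $2(N/\hat f-\bar Z)/(g(\lambda-1))$ is within $512c+1/50\le1/25$ of $a_\ell$, with probability at least $0.98$. Lemma 3.6, with rows of length one, gives $\Omega(L)$.

**Proof of Part 3: Values First.** Let $t=\min\{(x/200)^2,n/4\}\ge1$, and take
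$$m=\lfloor\min\{t,h_0\}\rfloor,\qquad L=\max\{1,\lfloor t/h_0\rfloor\}.$$
Then $t/4\le Lm\le t$, $h\le2h_0$, and $2Lh\le4\max\{h_0,t\}\le n$. Split the first $2Lh$ positions into blocks $I^\sigma_{\ell',i}$, indexed by $\ell'\in[L]$, $i\in[m]$ and $\sigma=\pm1$.

Alice streams $V$, with value $\sigma a_{\ell',i}/\sqrt{2Lh}$ on $I^\sigma_{\ell',i}$. Bob puts the key $u_1$ on the blocks $I^{z_i}_{\ell,i}$ for $i\in[m]$, and $-u_1$ elsewhere. For the query $u_1$,
$$N=\frac{(\lambda-1/\lambda)g}{\sqrt{2Lh}}\langle a_\ell,z\rangle,\qquad Z=h\lambda+\frac{n-h}\lambda\le2h\lambda .$$
Bob knows $Z$. By Lemma 3.1, he recovers $\langle a_\ell,z\rangle$ within
$$4\tau m\sqrt{2Lh}\le8\sqrt m\cdot\sqrt{Lm}/x\le\sqrt m/25 .$$
Lemma 3.6 gives $\Omega(\min\{n,x^2\})$ in every dimension.

It remains to account for the term $\lambda r$. If $r\le\lambda$, Eq. (7) gives $\Omega(\min\{n,\lambda r\}/\kappa)$. If $r>\lambda$, then $\lambda r\le x^2$. Together with the $\Omega(k)$ bound, this proves Part 3 for values first.

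**Proof of Part 3: Keys First.** Take
$$m=\lfloor\min\{cx^2,c/\tau,n/4\}\rfloor,\qquad L=\max\Big\{1,\Big\lfloor\frac{\min\{n,\lambda m\}}{2\kappa m}\Big\rfloor\Big\}.$$
By Eq. (5), $2Lh\le n$ and $\tau^2mh\le\max\{2m/x^2,\tau^2m^2\}\le2c$. Define the blocks $I^\sigma_{\ell',i}$ as before.

Alice streams the first $2Lh$ keys. The key on $I^\sigma_{\ell',i}$ is $u_{\ell'}$ if $\sigma=a_{\ell',i}$, and zero otherwise. Bob sets the remaining keys to $-u_\ell$. He streams the value $\sigma z_i/\sqrt{2h}$ on each block $I^\sigma_{\ell,i}$ and queries $u_\ell$. Then
$$N=\frac{(\lambda-1)g}{\sqrt{2h}}\langle a_\ell,z\rangle,\qquad Z=h\lambda+h\sum_{\ell'\ne\ell}G_{\ell'}+Lh+\frac{n-2Lh}\lambda .$$

Bob knows $Z$, since it does not depend on $a$. We have $L\le\lambda$ and $(L-1)\kappa\le\lambda/2$, so Markov's inequality gives $Z\le53h\lambda$ with probability at least $0.99$. With probability at least $0.98$, Bob therefore recovers $\langle a_\ell,z\rangle$ within
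$$106\,\tau m\sqrt{2h}\le212\sqrt{cm}\le\sqrt m/25 .$$
Lemma 3.6 gives
$$\Omega(Lm)=\Omega\big(\min\{n,\ \lambda\min\{x^2,1/\tau\}\}/\kappa\big).$$
Together with the $\Omega(k)$ bound, this proves Part 3 for keys first. ∎

### 4.1 A Sharp Threshold

We can now say how far bound (1) can be improved and where it fails.

**Corollary 4.2.** *Let values come first and let $d=O(\log n)$.*

- **Part 1.** *If $B=o(\sqrt{\log n})$, then either $T=0$ is valid or $k+\epsilon_2^{-2}\ge n^{1-o(1)}$. For $x\ge C_0$, the optimal space is $n^{\pm o(1)}\min\{n,\ k+k/(n\epsilon_2)^2\}$.*
- **Part 2.** *If $B^2\le\frac12\ln n$, then $\widetilde O(k+\epsilon_2^{-2})$ bits suffice for all $k,\epsilon_1,\epsilon_2$.*
- **Part 3.** *If $B^2=\beta\ln n$ with $\beta>1/2$ and $d=\lceil C\ln n\rceil$, there are parameters for which (1) is $n^{1/2+o(1)}$ but $\Omega(n^{\min\{1,\beta\}-2\beta^2/C})$ bits are necessary. This exponent exceeds $1/2$ for large $C$.*

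*Proof.* **Proof of Part 1.** Here $\lambda=n^{o(1)}$ and $x=\lambda\sqrt k/(n\epsilon_2)$. If $x>1$, then $k+\epsilon_2^{-2}\ge\sqrt k/\epsilon_2>n/\lambda$. The second claim follows from Theorem 4.1, since $\lambda r\le\lambda x^2$.

**Proof of Part 2.** We have $x\le1/\tau$ and $\lambda\le\sqrt n$. Hence $x^2\le\epsilon_2^{-2}$ and $\lambda r\le\sqrt k/\epsilon_2\le k+\epsilon_2^{-2}$.

**Proof of Part 3.** Take $k=\lceil\sqrt n\rceil$, $\epsilon_1=1/2$ and $\epsilon_2=\sqrt{k/n}/C_0$. Then $x=C_0$, $S\ge\min\{n,\lambda\}$ and $\kappa\le n^{2\beta^2/C}$. ∎

Bound (1) also fails in the regime $n\gg2^d$ that motivates [ALSY23]. Keep the parameters $k,\epsilon_1,\epsilon_2$ of Part 3, and take $d=\lfloor0.9\log_2n\rfloor$ and $B^2=2d$. Then
$$\lambda^2/\kappa_2\ge\lambda/\kappa_1=\big(2/(1+e^{-4})\big)^d,$$
so Eq. (7) gives $\Omega(n^{0.87})$.

### 4.2 A General Result

In the cross-attention variant of [ALSY23], each key arrives with its value and the queries follow. We call this the *paired* order. Here the term $x^2$ disappears, so that term is the cost of reading the values separately.

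**Corollary 4.3.** *Consider Definition 1.1 in the paired order.*

- *If $x>1$, then $\widetilde O(d^2\min\{n,\ k+\lambda r\})$ bits suffice.*
- *If $x\ge C_0$, then $\Omega(k+\min\{n,\lambda r,\lambda^2\}/\kappa)$ bits are necessary.*

*The bounds match up to a factor $\widetilde O(d^2\kappa)$ whenever $r\le\lambda$ or $B^2\ge\frac12\ln n$.*

The upper bound uses the following numerator sketch.

**Lemma 4.4.** *Let $x>1$ and $\lambda r<n$. In the paired order, $\widetilde O(\lambda r)$ stored keys per column suffice to obtain Eq. (3) for each fixed query and column, with probability at least $1-n^{-7}$.*

*Proof.* Round each $|v_j|$ down to a multiple of $\tau/20$. This changes $N$ by at most $\tau Z/20$. Expand in binary and split by sign. The rounded column becomes $\sum_Ic_I\mathbf 1_I$, summed over $O(\log n)$ sets $I$, with $\sum_{I\ni j}|c_I|\le|v_j|$.

Run Lemma 3.4 with $\eta=1/(20r)$ on the keys of each set, and put $\widehat N=\sum_Ic_I\widehat Z_I$. Each set has mass $Z_I\le Z$, so the sketching error is at most
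$$\eta\min\{1,\eta Z/\lambda\}\sum_I|c_I|Z_I\le\eta\min\{1,\eta Z/\lambda\}\,Z\|p\|_2\le\tau Z/20,$$
where the first step follows from Eq. (2) and the second from Eq. (4). ∎

*Proof of Corollary 4.3.* If $k+\lambda r\ge n$, store the input. Otherwise replace the samples in Algorithm 1 by Lemma 4.4. The error analysis is unchanged.

For the lower bound, the output and normalizer reductions apply as written. In the first, Alice streams the whole input. In the second, the values are public. ∎

## 5 Conclusion

We proved nearly matching space bounds for the sparse attention problem of [ALSY23], for both orders of keys and values. The upper bounds are $\widetilde O(d^2S)$ bits and the lower bounds are $\Omega(Se^{-2B^4/d})$ bits. They separate the costs of the output, the numerator and the normalizer, and they place the limit of bound (1) at $B^2=\frac12\ln n$.

We do not determine the exact dependence on $d$, the window $1<x<C_0$, or the paired order when $\lambda<\min\{r,\sqrt n\}$. We have also not optimized running time: Algorithm 1 scans its summary for every query.
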